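# Optimal estimating equations for longitudinal data without a correlation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conditional marginal model of Balan, Dumitrescu and Schiopu-Kratina. Their estimating equation is asymptotically optimal provided that its working matrices estimate the true conditional correlation matrices consistently. We construct working matrices from the data and prove optimality results without this proviso. Subject to eigenvalue and moment bounds, the true covariances may vary arbitrarily with the individual and with the past. The resulting equation is asymptotically at least as informative as every equation whose working covariance is a continuous function of the covariates, the past responses and a given countable family of statistics. It is optimal among all martingale transforms when such functions approximate the true matrices, for instance when the standardized residuals are stationary. Some restriction of this kind is unavoidable. We then show that its root is strongly consistent and that, for independent individuals, a randomized version is asymptotically normal. The covariates are bounded, and the only other requirement on the design is that its smallest eigenvalue diverges.

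## 1 Introduction

### 1.1 Background

In a longitudinal study, individual $i$ contributes a vector $y_i$ of $m$ correlated measurements. Liang and Zeger [15] proposed to estimate the parameter $\beta$ of the mean $\mu_i(\beta)$ from a generalized estimating equation (GEE), in which a working matrix stands in for the unknown correlation matrix. A wrong working matrix does not destroy consistency (see [21]), but it costs efficiency.

Two kinds of remedies have been developed. The first estimates the true covariance. This was done by Robinson [18] for i.i.d. data with an unknown variance function, by Wefelmeyer [20] for Markov chains, and by Jiang, Luan and Wang [12] for longitudinal data. Each method needs some structure shared by the observations. The second remedy optimizes within a prescribed family of equations. Cragg [5] and Qu, Lindsay and Li [17] combine finitely many instruments. Young and Shah [22] minimize the sandwich variance of one contrast over a parametric family of working covariances.

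Balan, Dumitrescu and Schiopu-Kratina [1] follow the first route, in a model whose residuals are martingale differences. They consider

$$g_n^*(\beta):=\sum_{i=1}^n X_i^TA_i(\beta)^{1/2}\,\mathcal R^*_{i-1}(\beta)^{-1}A_i(\beta)^{-1/2}(y_i-\mu_i(\beta))=0, \tag{1}$$

where $X_i$ is the covariate matrix, $A_i(\beta)$ is the diagonal matrix of model variances, and $\mathcal R^*_{i-1}(\beta)$ depends only on the earlier responses. Put $H_n^{\rm indep}=\sum_{i\le n}X_i^TA_iX_i$, and let $\bar R_i$ be the true conditional correlation matrix. Their Theorem 3.9 states that (1) is asymptotically optimal in the sense of Heyde [11] if $\lambda_{\min}(H_n^{\rm indep})\to\infty$, the true and working matrices are uniformly positive definite, and

$$(C)\qquad \mathcal R^*_{i-1}-\bar R_i\to0\quad\text{in probability}.$$

They exhibit a sequence satisfying $(C)$ only when all individuals have the same correlation matrix. Their Theorem 4.13 gives a strongly consistent root under several hypotheses, which include

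$$\lambda_{\min}(H_n^{\rm indep})\ge c\,[\lambda_{\max}(H_n^{\rm indep})]^{1/2+\delta}. \tag{2}$$

Dumitrescu and Schiopu-Kratina extended both results to stochastic covariates. Condition $(C)$ remains in Theorem 4.1 of [6], and (2) remains in Theorem 4.6 of [7].

### 1.2 Our contribution

We construct a sequence $\mathcal R_0,\mathcal R_1,\ldots$ from the data, with no model for $\bar R_i$ and no knowledge of the constants in our assumptions. Let $g_n$ be the corresponding function (1). For bounded covariates with $\lambda_{\min}(H_n^{\rm indep})\to\infty$, we prove the following.

1. Whatever the sequence $(\bar R_i)$, the function $g_n$ is asymptotically at least as informative as every *regular* estimating function, for all contrasts simultaneously (Theorem 3.4(b)). The regular class contains all GEEs with continuous working covariances, and the optimal combinations of non-degenerate continuous instruments.
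2. It is asymptotically optimal in the whole class considered in [1] under an approximability condition $(C^*)$ (Theorem 3.4(c)). This covers a common correlation matrix, correlations depending on the covariates, and stationary standardized residuals with no mixing or Markov assumption. No equation is optimal in the whole class under every law (Proposition 3.6).
3. It has a strongly consistent root, selected by a rule based on the data (Theorem 4.4). In fact, (2) can be removed for all the equations in Theorem 4.13 of [1] (Theorem 4.1).
4. For independent individuals with arbitrary correlation matrices, a randomized version of the construction gives an asymptotically normal root and valid model-based confidence regions (Theorem 4.4(c)).

The starting point is that optimality does not require each difference $\bar R_i-\mathcal R_{i-1}$ to be small. It only requires certain weighted averages of these differences to vanish. This is a calibration property in the sense of Foster and Vohra [10], and it can be enforced even when $\bar R_i$ cannot be estimated.

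To enforce it, we use the fixed-point step of the defensive forecasting algorithm of Vovk, Nouretdinov, Takemura and Shafer [19]; see [8] and [9] for recent vector-valued versions. The usual guarantee for this algorithm is an error of order $\sqrt n$ for bounded outcomes. That is not enough here, since the information in some directions may grow arbitrarily slowly. We therefore use a norm that changes with the design, restart the algorithm whenever the smallest eigenvalue doubles, and let the data determine the set of admissible matrices.

Our covariates are non-random and bounded. Boundedness is implied by the hypotheses of Theorem 4.13 of [1], but not by those of its Theorem 3.9. We do not study the cost of computing the fixed points.

Section 2 describes the model. Section 3 contains the construction and the optimality theorem, and Section 4 treats the roots. Three technical lemmas are proved in Appendices A–C.

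## 2 The Model Assumptions and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Symmetric matrices are ordered by non-negative definiteness. The notation $U_n\preceq V_n$ means that $U_n\le(1+\epsilon_n)V_n$ for large $n$, with $\epsilon_n\to0$. If also $V_n\preceq U_n$, we write $U_n\sim V_n$. Positive constants $c,C$ may change from line to line.

Let $\mathbb S$ be the space of symmetric $m\times m$ matrices and $\mathbb S_+$ the subset of positive definite ones. For $L\ge1$, put

$$\mathcal K(L)=\{R\in\mathbb S:\ L^{-1}I\le R\le LI\}.$$

The matrices $X_i=(x_{i1},\ldots,x_{im})^T$ are non-random, of size $m\times p$. The function $\mu:\mathbb R\to\mathbb R$ is twice continuously differentiable, with $\mu'>0$. Let $\mu_i(\beta)$ be the vector with entries $\mu(x_{ij}^T\beta)$, and $A_i(\beta)$ the diagonal matrix with entries $\mu'(x_{ij}^T\beta)$. With $\mathcal F_i=\sigma(y_1,\ldots,y_i)$, the model is

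$$E(y_i\mid\mathcal F_{i-1})=\mu_i(\beta_0).$$

The argument $\beta_0$ is usually omitted, and $B_r$ is the closed ball of radius $r$ about $\beta_0$. Define

$$\varepsilon_i=y_i-\mu_i,\qquad e_i(\beta)=A_i(\beta)^{-1/2}(y_i-\mu_i(\beta)),$$
$$Z_i(\beta)=A_i(\beta)^{1/2}X_i,\qquad \bar R_i=E(e_ie_i^T\mid\mathcal F_{i-1}).$$

For the design, let $u_i=(1,x_{i1}^T,\ldots,x_{im}^T)^T$ and

$$G_n=I+\sum_{i=1}^nX_i^TX_i,\quad N_n=I+\sum_{i=1}^nu_iu_i^T,\quad \lambda_n=\lambda_{\min}(G_n),\quad h_{ni}={\rm tr}(X_iG_n^{-1}X_i^T).$$

We use three assumptions:

- $(D)$ $\sup_i\|X_i\|<\infty$ and $\lambda_n\to\infty$.
- $(H)$ There is a constant $\kappa_0$ such that $\bar R_i\in\mathcal K(\kappa_0)$ a.s. for all $i$.
- $(M)$ $\sup_iE\|e_i\|^{2+\delta}<\infty$ for some $\delta\in(0,2]$.

In [1], the diagonal entries of $\bar R_i$ equal 1, so the upper bound in $(H)$ is automatic. We also allow the variances to be misspecified. Assumption $(M)$ is the one used to verify $(C)$ in Example 2.4 of [1].

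Under $(D)$, we have $cG_n\le H_n^{\rm indep}\le CG_n$ for large $n$, and

$$\sum_{i\le n}h_{ni}\le p,\qquad \max_{i\le n}h_{ni}\le C/\lambda_n,\qquad \sum_{i\le n}\|N_n^{-1/2}u_i\|\,h_{ni}^{1/2}\le C. \tag{3}$$

The last bound follows from the Cauchy–Schwarz inequality.

Finally, the analyst chooses the quantities on which a working covariance may depend. For each $i$, this is a countable list of real $\mathcal F_{i-1}$-measurable statistics, beginning with the entries of $X_i$. Applying $\tanh$ to each of them gives a point $\xi_i$ of the compact space $\Xi=[-1,1]^{\mathbb N}$. By $(D)$, both $X_i$ and $A_i^{1/2}$ are fixed continuous functions of $\xi_i$.

**Example 2.1** If the list contains only covariates, padded with zeros, then $\xi_i$ is non-random.

**Example 2.2** We say that $\xi_i$ *records the past* if it contains, in fixed positions, the entries of $X_{i-s}$ and $y_{i-s}$ for all $s\ge1$ (with zeros for $s\ge i$). One may also add countably many estimators of $\bar R_i$ based on $y_1,\ldots,y_{i-1}$.

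## 3 Optimal Estimating Equation

We first define the working matrices.

*Stages.* For $k\ge0$, let $t_k=\min\{n\ge0:\lambda_n\ge2^k\}$. Stage $k$ is the finite, possibly empty, set $T_k=\{t_k+1,\ldots,t_{k+1}\}$.

*Sampling weights.* Fix numbers $\nu_k\in[1/(k+1),1]$. For $i\in T_k$, let $\omega_i$ equal $1/\nu_k$ with probability $\nu_k$, and 0 otherwise. These variables are independent of each other and of the responses. We add $\omega_1,\ldots,\omega_i$ to $\mathcal F_i$, which changes none of the conditional moments above. The choice $\nu_k\equiv1$ involves no randomization, and is allowed everywhere except in Theorem 4.4(c).

*Pilot estimators.* Let $\tilde\beta_k$ solve

$$\sum_{i\le t_k}\omega_iX_i^T(y_i-\mu_i(\beta))=\beta. \tag{4}$$

The solution exists and is unique, because (4) is the first-order condition for maximizing a strongly concave function. For $i\in T_k$, put $Y_i=e_i(\tilde\beta_k)e_i(\tilde\beta_k)^T$.

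*Features.* Enumerate the monomials in the coordinates of $\xi\in\Xi$ and the numbers $\tanh R_{ab}$, where $R\in\mathbb S$. Let $f_l(\xi,R)$ be $2^{-l}$ times the $l$-th monomial. Then $f=(f_l)_{l\ge1}$ maps $\Xi\times\mathbb S$ continuously into the unit ball of $\ell^2$. By the Stone–Weierstrass theorem, the $f_l$ span a dense subspace of $C(\Xi\times\mathcal K(L))$ for every $L$.

On $\ell^2\otimes\mathbb R^{mp+1}\otimes\mathbb R^{m\times p}\otimes\mathbb S$, consider the inner products

$$\langle a\otimes u\otimes X\otimes Q,\ a'\otimes u'\otimes X'\otimes Q'\rangle_n=\langle a,a'\rangle\,(u^TN_n^{-1}u')\,{\rm tr}(XG_n^{-1}X'^T)\,{\rm tr}(QQ').$$

Since $N_n$ and $G_n$ increase,

$$\|S\|_n\le\|S\|_{n-1}\qquad\text{and}\qquad\|S\|_n\le\lambda_n^{-1/2}\|S\|_0. \tag{5}$$

Put $\phi_i(R)=f(\xi_i,R)\otimes u_i\otimes X_i$. Once $\mathcal R_{i-1}$ has been chosen, write $\phi_i=\phi_i(\mathcal R_{i-1})$.

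*The recursion.* Start at level $L_0=1$. During stage $k$, keep track of

$$S_{k,n}=\sum_{t_k<i\le n}\phi_i\otimes\omega_i(Y_i-\mathcal R_{i-1}).$$

For $n\in T_k$, choose $\mathcal R_{n-1}\in\mathcal K(L_k)$ such that

$$\langle S_{k,n-1},\ \phi_n(\mathcal R_{n-1})\otimes(R-\mathcal R_{n-1})\rangle_n\le0\qquad\text{for all }R\in\mathcal K(L_k). \tag{6}$$

At the end of the stage, set $L_{k+1}=L_k+1$ if $\|S_{k,n}\|_n>(k+1)^{-2}$ for some $n\in T_k$. Otherwise, set $L_{k+1}=L_k$. Let $L=\sup_kL_k$.

To see that (6) has a solution, define a continuous map $\Phi_n:\mathbb S\to\mathbb S$ by ${\rm tr}(\Phi_n(R)Q)=\langle S_{k,n-1},\phi_n(R)\otimes Q\rangle_n$. The solutions of (6) are the fixed points of the map that sends $R$ to the Frobenius projection of $R+\Phi_n(R)$ onto $\mathcal K(L_k)$. By Brouwer's theorem, they form a non-empty compact set. We take its lexicographically smallest element, which is $\mathcal F_{n-1}$-measurable.

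Our estimating function and its oracle counterpart are

$$g_n(\beta)=\sum_{i=1}^nZ_i(\beta)^T\mathcal R_{i-1}^{-1}e_i(\beta),\qquad \bar g_n(\beta)=\sum_{i=1}^nZ_i(\beta)^T\bar R_i^{-1}e_i(\beta).$$

We also need the matrices

$$J_n=\sum_{i=1}^nZ_i^T\mathcal R_{i-1}^{-1}Z_i,\qquad M_n=\sum_{i=1}^nZ_i^T\mathcal R_{i-1}^{-1}\bar R_i\mathcal R_{i-1}^{-1}Z_i,\qquad \bar J_n=\sum_{i=1}^nZ_i^T\bar R_i^{-1}Z_i.$$

We now recall the optimality criterion. The class $\mathcal H_n$ of [1] consists of the square-integrable functions

$$q_n(\beta)=\sum_{i=1}^nC_i(\beta)(y_i-\mu_i(\beta)),$$

where the $p\times m$ matrices $C_i(\beta)$ are $\mathcal F_{i-1}$-measurable and smooth in $\beta$. The information of $q_n$ is

$$\mathcal E[q_n]=D_n^TV_n^{-1}D_n,\qquad V_n={\rm Cov}(q_n),\qquad D_n=-E\frac{\partial q_n}{\partial\beta^T}=E\sum_{i=1}^nC_iA_i^{1/2}Z_i.$$

We use the same formula when $C_i$ has $d>p$ rows. It then gives the information of the best linear combination of the $d$ equations.

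Since ${\rm Cov}(q_n,\bar g_n)=D_n$, we always have $\mathcal E[q_n]\le\mathcal E[\bar g_n]=E\bar J_n$ (Proposition 3.6 of [1]). Hence the relation $\mathcal E[g_n]\sim\mathcal E[\bar g_n]$, at every value of the true parameter, implies asymptotic optimality within $\{\mathcal H_n\}$ in the sense of Definition 3.8 of [1].

**Definition 3.1** *A sequence $\{q_n\}$ is **regular** if*

$$C_i(\beta_0)=\sum_{s=1}^{s_0}\Theta_su_i\,w_s(\xi_i)^T$$

*for some constant matrices $\Theta_s$ and continuous functions $w_s:\Xi\to\mathbb R^m$, and if, for large $n$, $V_n$ is non-singular and $\Theta_sN_n\Theta_s^T\le CV_n$ for all $s$.*

**Example 3.2** Let $C_i=X_i^TW(\xi_i)$, where $W$ is continuous on $\Xi$ with non-singular values. Take for $w_s^T$ the rows of $W$, and for $\Theta_s$ the coordinate projection with $\Theta_su_i=x_{is}$. Then $\Theta_sN_n\Theta_s^T\le G_n\le CV_n$ for large $n$. Thus every GEE whose working covariance is a continuous positive definite function of $\xi_i$ is regular, for every design satisfying $(D)$. The function may depend on the true law.

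**Example 3.3** Let $C_i$ be any continuous $d\times m$ function of $\xi_i$ such that $\lambda_{\min}(V_n)\ge cn$ for large $n$. Take for $w_s^T$ its rows, and for $\Theta_s$ the matrix whose only non-zero entry is a 1 in position $(s,1)$. Then $\{q_n\}$ is regular. This covers non-degenerate systems of instruments of the kind used in [5] and [17].

For optimality in the whole class, we use the condition

$$(C^*)\qquad\inf_w\ \limsup_{n\to\infty}\ \sum_{i=1}^nh_{ni}\,E\|\bar R_i-w(\xi_i)\|^2=0,$$

where $w$ ranges over the continuous maps from $\Xi$ to $\mathbb S$. The analyst does not need to know the approximating functions.

We can now state our first theorem.

**Theorem 3.4** *Suppose that $(D)$, $(H)$ and $(M)$ hold.*

*(a) The variable $L$ has finite moments of all orders, and $G_n^{-1/2}(M_n-J_n)G_n^{-1/2}\to0$ a.s. and in mean. Moreover, $\mathcal E[g_n]\sim EJ_n\sim EM_n$.*

*(b) For every regular sequence $\{q_n\}$, we have $\mathcal E[q_n]\preceq\mathcal E[g_n]$.*

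*(c) If $(C^*)$ holds, then $G_n^{-1/2}(J_n-\bar J_n)G_n^{-1/2}\to0$ in mean and $\mathcal E[g_n]\sim\mathcal E[\bar g_n]$. In particular, $\mathcal E[q_n]\preceq\mathcal E[g_n]$ for every sequence with $q_n\in\mathcal H_n$.*

**Remark 3.5** (Discussion of $(C^*)$) Under $(D)$ and $(H)$, the condition holds in each of the following cases.

1. The matrix $\bar R_i$ is constant, as in Example 2.4 of [1], or is a continuous function of $X_i$.

2. One of the estimators listed in $\xi_i$ satisfies $(C)$. Take for $w$ this estimator with its entries clipped to $[-\kappa_0,\kappa_0]$, and use bounded convergence and (3). One need not know which of the listed estimators is consistent.

3. We have $\bar R_i=\rho(X_i)$ for a bounded Borel function $\rho$, and the design is a realization of a bounded i.i.d. sequence with $E(X_1^TX_1)$ non-singular. For almost every realization, $h_{ni}\le C/n$. Approximate $\rho$ in mean square by a sequence of continuous functions, and apply the strong law of large numbers to each of them.

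4. The sequence $(e_i)$ is strictly stationary and $\xi_i$ records the past. For $i>s$, let $\rho_s(e_{i-1},\ldots,e_{i-s})=E(e_ie_i^T\mid e_{i-1},\ldots,e_{i-s})$. The numbers $b_s=E\|\rho_s\|_F^2$ increase, and are bounded by $(H)$. Hence $E\|\bar R_i-\rho_s\|_F^2=b_{i-1}-b_s$ is small for large $s$, uniformly in $i>s$. Next, approximate $\rho_s$ in mean square by a continuous function with compact support. By $(D)$, its value at $(e_{i-1},\ldots,e_{i-s})$ is a fixed continuous function of $\xi_i$.

The next result shows that part (c) cannot hold for all laws, whatever equation is used.

**Proposition 3.6** *Let $m=2$, $p=1$, $\mu(x)=x$, $X_i=(1,0)^T$ and $0<\rho<1$. Let $q_n$ be defined by any square-integrable coefficients $C_i(\beta)$ that are prescribed functions of $\beta$ and the past. Then there are numbers $\rho_i\in\{-\rho,\rho\}$ such that, for independent normal individuals with unit variances and correlations $\rho_i$,*

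$$\mathcal E[q_n]\le(1-\rho^2)\,\mathcal E[\bar g_n]\qquad\text{whenever }V_n>0.$$

**Proof:** Write $C_i=(a_i,b_i)$. The expectation $E(a_ib_i)$ depends only on $\rho_1,\ldots,\rho_{i-1}$, so we can choose $\rho_i$ recursively with $\rho_iE(a_ib_i)\ge0$. Then $V_n\ge\sum_{i\le n}Ea_i^2$ and $D_n=\sum_{i\le n}Ea_i$. Hence $\mathcal E[q_n]\le n$, whereas $\mathcal E[\bar g_n]=n/(1-\rho^2)$. $\square$

The proof of Theorem 3.4 uses two lemmas, proved in Appendices A and B. For the rest of this section, we assume $(D)$, $(H)$ and $(M)$, and put $\gamma=1+\delta/2\in(1,2]$.

**Lemma 3.7** *For $0<r\le1$, we have $P(\|\tilde\beta_k-\beta_0\|\ge r)\le Cr^{-2}(k+1)2^{-k}$. In particular, $\tilde\beta_k\to\beta_0$ a.s.*

**Lemma 3.8** *For $i\in T_k$, let $Q_i\in\mathbb S$ be $\mathcal F_i$-measurable, with $E\|Q_i\|_F^\gamma\le b$. Put $U_n=\sum_{t_k<i\le n}\phi_i\otimes Q_i$. If*

$$\langle U_{n-1},\ \phi_n\otimes E(Q_n\mid\mathcal F_{n-1})\rangle_n\le0\qquad\text{for all }n\in T_k,$$

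*then $P(\max_{n\in T_k}\|U_n\|_n>x)\le Cbx^{-\gamma}2^{-k\delta/4}$ for all $x>0$.*

These lemmas yield the calibration property that takes the place of $(C)$.

**Proposition 3.9** *The variable $L$ has finite moments of all orders. With probability one, for every continuous $\varphi:\Xi\times\mathbb S_+\to\mathbb R^m$,*

$$\Gamma_n(\varphi):=N_n^{-1/2}\sum_{i=1}^nu_i\,\varphi(\xi_i,\mathcal R_{i-1})^T(\bar R_i\mathcal R_{i-1}^{-1}-I)Z_i\,G_n^{-1/2}\to0.$$

*Moreover, $\|\Gamma_n(\varphi)\|\le CL\sup_i\|\varphi(\xi_i,\mathcal R_{i-1})\|$.*

**Proof:** The last assertion follows from (3).

*Step 1: the level is raised only finitely often.* For $i\in T_k$, put $v_i=\mu_i-\mu_i(\tilde\beta_k)$. Then

$$\bar Y_i:=E(Y_i\mid\mathcal F_{i-1})=A_i(\tilde\beta_k)^{-1/2}\big[A_i^{1/2}\bar R_iA_i^{1/2}+v_iv_i^T\big]A_i(\tilde\beta_k)^{-1/2}.$$

Whenever $\tilde\beta_k\in B_1$, assumptions $(D)$ and $(H)$ give

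$$\|\bar Y_i-\bar R_i\|\le C\|\tilde\beta_k-\beta_0\|,\qquad\|Y_i\|\le C(1+\|e_i\|^2). \tag{7}$$

Choose $r_0\in(0,1]$ so small that $\bar Y_i\in\mathcal K(2\kappa_0)$ on the event $\Omega_k=\{\tilde\beta_k\in B_{r_0}\}$. Let $\Omega_k'=\Omega_k\cap\{L_k\ge2\kappa_0\}$. Both events belong to $\mathcal F_{t_k}$.

Apply Lemma 3.8 to $Q_i=1_{\Omega_k'}\,\omega_i(Y_i-\mathcal R_{i-1})$, with $x=(k+1)^{-2}$. On $\Omega_k'$ we have $\bar Y_n\in\mathcal K(L_k)$, so the hypothesis of the lemma is (6) with $R=\bar Y_n$. We may take $b=C(k+1)^3$, by (7), $(M)$ and the bounds $L_k\le k+1$ and $E\omega_i^\gamma\le k+1$. Using Lemma 3.7 for the complement of $\Omega_k$, we obtain

$$P(L_{k+1}>L_k\ge2\kappa_0)\le C(k+1)^72^{-k\delta/4}.$$

Since $L\le2\kappa_0+1+\sum_k1\{L_{k+1}>L_k\ge2\kappa_0\}$, Minkowski's inequality shows that all moments of $L$ are finite.

*Step 2: calibration against the features.* Apply Lemma 3.8 again, with the same $x$ and a bound $b$ of the same order, to the martingale differences

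$$Q_i=1_{\Omega_k}\big[\omega_i(Y_i-\mathcal R_{i-1})-(\bar Y_i-\mathcal R_{i-1})\big].$$

Almost surely, for all large $k$, the event $\Omega_k$ occurs and the level is not raised. By the Borel–Cantelli lemma, we therefore have a.s., for all large $k$,

$$\max_{n\in T_k}\Big\|\sum_{t_k<i\le n}\phi_i\otimes(\bar Y_i-\mathcal R_{i-1})\Big\|_n\le\frac2{(k+1)^2}.$$

Put $\Delta_i=\bar R_i-\mathcal R_{i-1}$. For large $K$ and $n>t_K$, relations (3), (5) and (7) give

$$\Big\|\sum_{i\le n}\phi_i\otimes\Delta_i\Big\|_n\le\lambda_n^{-1/2}\Big\|\sum_{i\le t_K}\phi_i\otimes\Delta_i\Big\|_0+\sum_{k\ge K}\frac2{(k+1)^2}+C\sup_{k\ge K}\|\tilde\beta_k-\beta_0\|.$$

Letting first $n$ and then $K$ tend to infinity, we see that the left side tends to 0 a.s.

*Step 3: continuous test functions.* Fix an outcome for which this convergence holds and $L<\infty$. Taking coordinates, we obtain, for all $a,b,j\le m$ and for each $\psi=f_l$,

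$$N_n^{-1/2}\sum_{i\le n}\psi(\xi_i,\mathcal R_{i-1})(\Delta_i)_{ab}\,u_ix_{ij}^T\,G_n^{-1/2}\to0. \tag{8}$$

By (3), the left side has norm at most $CL\sup_{\Xi\times\mathcal K(L)}|\psi|$. By linearity and density, (8) holds for every $\psi\in C(\Xi\times\mathcal K(L))$. Finally, $\Gamma_n(\varphi)$ is the sum over $a,b,j$ of the expressions (8) with

$$\psi(\xi_i,R)=\varphi_a(\xi_i,R)\,(R^{-1})_{bj}\,\mu'(x_{ij}^T\beta_0)^{1/2}.\qquad\square$$

**Proof of Theorem 3.4:** Let $W$ be a continuous $m\times m$ matrix function on $\Xi\times\mathbb S_+$. We can write $Z_i^TW=\sum_{s\le m}\Theta_su_i\varphi_s^T$, where $\varphi_s^T$ is the $s$-th row of $A_i^{1/2}W$ and $\Theta_s$ is as in Example 3.2. Since $\|G_n^{-1/2}\Theta_sN_n^{1/2}\|\le1$, Proposition 3.9 gives

$$G_n^{-1/2}\sum_{i=1}^nZ_i^TW(\xi_i,\mathcal R_{i-1})(\bar R_i\mathcal R_{i-1}^{-1}-I)Z_i\,G_n^{-1/2}\to0\quad\text{a.s.} \tag{9}$$

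The norm of this matrix is at most $CL\sup_i\|W(\xi_i,\mathcal R_{i-1})\|$.

(a) Take $W(\xi,R)=R^{-1}$. The sum in (9) is then $M_n-J_n$, and the convergence is dominated by $CL^2$. Also, $EJ_n\ge E(L^{-1})H_n^{\rm indep}\ge cG_n$ for large $n$. Hence $EM_n\sim EJ_n$, and

$$\mathcal E[g_n]=(EJ_n)(EM_n)^{-1}(EJ_n)\sim EJ_n.$$

(b) Let $K_n={\rm Cov}(q_n,g_n)=E\sum_{i\le n}C_iA_i^{1/2}\bar R_i\mathcal R_{i-1}^{-1}Z_i$. The joint covariance matrix of $q_n$ and $g_n$ is non-negative definite, so

$$K_n^TV_n^{-1}K_n\le EM_n. \tag{10}$$

Put $\varphi_s(\xi_i,R)=A_i^{1/2}w_s(\xi_i)$, a bounded continuous function. By regularity, Proposition 3.9 and dominated convergence,

$$V_n^{-1/2}(K_n-D_n)G_n^{-1/2}=\sum_{s}\big(V_n^{-1/2}\Theta_sN_n^{1/2}\big)\,E\Gamma_n(\varphi_s)\to0. \tag{11}$$

From (10), (11) and $EM_n\ge cG_n$, we get, uniformly in $v\in\mathbb R^p$,

$$\|V_n^{-1/2}D_nv\|\le\|(EM_n)^{1/2}v\|+o(1)\|G_n^{1/2}v\|\le(1+o(1))\|(EM_n)^{1/2}v\|.$$

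Thus $\mathcal E[q_n]\preceq EM_n\sim\mathcal E[g_n]$.

(c) We have

$$J_n-\bar J_n=\sum_{i=1}^nZ_i^T\bar R_i^{-1}(\bar R_i\mathcal R_{i-1}^{-1}-I)Z_i.$$

Given $\epsilon>0$, choose $w$ for which the upper limit in $(C^*)$ is at most $\epsilon^2$. Let $W(\xi)$ be the inverse of the Frobenius projection of $w(\xi)$ onto $\mathcal K(\kappa_0)$. Then $W$ is bounded and continuous, and

$$\|W(\xi_i)-\bar R_i^{-1}\|\le C\|w(\xi_i)-\bar R_i\|.$$

For this $W$, (9) also holds in mean. Hence, by the Cauchy–Schwarz inequality,

$$\limsup_nE\|G_n^{-1/2}(J_n-\bar J_n)G_n^{-1/2}\|\le C\limsup_n\sum_{i\le n}h_{ni}E\big(L\|w(\xi_i)-\bar R_i\|\big)\le C(EL^2)^{1/2}\epsilon.$$

Since $\epsilon$ is arbitrary, the left side is 0. Therefore $\mathcal E[\bar g_n]=E\bar J_n\sim EJ_n\sim\mathcal E[g_n]$. $\square$

## 4 Asymptotic Existence, Strong Consistency and Normality

We first consider a general equation (1). As in [1], the matrices $\mathcal R_n^*(\beta)$ are positive definite, $\mathcal F_n$-measurable and continuously differentiable on an open set containing $\beta_0$. We assume:

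$(R^*)$ With probability one, there is an integer $\Lambda$ such that $\mathcal R_n^*(\beta)\in\mathcal K(\Lambda)$ and $\|\partial\mathcal R_n^*(\beta)/\partial\beta_l\|\le\Lambda$ for all $n\ge0$, $l\le p$ and $\beta\in B_{1/\Lambda}$.

Let $J_n^*=\sum_{i\le n}Z_i^T(\mathcal R_{i-1}^*)^{-1}Z_i$.

**Theorem 4.1** *Suppose that $(D)$, $(R^*)$ and the upper bound in $(H)$ hold. With probability one, there is $r>0$ such that $g_n^*(\beta)$ has a zero in $B_r$ for all large $n$ and, for every $\epsilon>0$,*

$$\sup\{\|\beta-\beta_0\|:\ \beta\in B_r,\ g_n^*(\beta)=0\}=o\big(\lambda_n^{-1/2}(\log\lambda_n)^{1/2+\epsilon}\big). \tag{12}$$

*Moreover, every strongly consistent sequence of roots $\beta_n^*$ satisfies*

$$G_n^{1/2}\big[\beta_n^*-\beta_0-(J_n^*)^{-1}g_n^*\big]\to0\quad\text{in probability}. \tag{13}$$

**Remark 4.2** (Comparison with Theorem 4.13 of [1]) In this paragraph we use the notation of [1]. Inequality (54) there gives $\|x_{ij}\|^2\le a_n$ for $i\le n$, so hypotheses $(K)$ and (i) imply $(D)$. Hypotheses (i) and (ii) force $\delta\le1/2$. Then $(R')$, $(E)$ and $(C_3)$ imply $(R^*)$, when $q_n(r)$ is read as a bound on the norms of the derivatives, as it is in the proofs there. Theorem 4.1 needs neither (2) nor the rate conditions $(C_1)$–$(C_5)$. Removing $(C_4)$ matters: since $\pi_n(r)\ge1$ and $a_n\ge\|x_{ij}\|^2$, that condition, as printed, fails for every non-zero design.

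The requirement $\lambda_n\to\infty$ cannot be weakened. If it fails, then $\sum_i\|X_iv\|^2<\infty$ for some $v\ne0$. In the normal linear model, the laws with parameters $\beta_0$ and $\beta_0+v$ are then equivalent.

Strong consistency under $\lambda_n\to\infty$ was obtained by Lai, Robbins and Wei [14] for least squares, and by Chen, Hu and Ying [4] for quasi-likelihood with scalar responses. Equation (1) has random matrix weights that depend on $\beta$. To handle them, we use the following version of the theorem of [14], which is uniform over weights. It is proved in Appendix C. From now on, $X_0$ denotes the $p\times p$ identity matrix.

**Lemma 4.3** *Assume $(D)$. Let $\eta_i$, $i\ge0$, be random continuous functions on a ball $B_r$, with values in $\mathbb R^m$ (in $\mathbb R^p$ for $i=0$). Suppose that, for all $N$ and all non-random vectors $v_i$,*

$$E\max_{n\le N}\sup_{\beta\in B_r}\Big|\sum_{i=0}^nv_i^T\eta_i(\beta)\Big|^2\le C\sum_{i=0}^N\|v_i\|^2. \tag{14}$$

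*Let $\mathcal W_\kappa$ be the set of sequences $(W_i)_{i\ge0}$ of square matrices, not necessarily symmetric, such that $\|W_i\|\le\kappa$ and $v^TW_iv\ge\|v\|^2/\kappa$ for all $v$. Then, for every $\epsilon>0$, a.s.*

$$\sup_{W\in\mathcal W_\kappa}\ \sup_{\beta\in B_r}\Big\|\Big(\sum_{i=0}^nX_i^TW_iX_i\Big)^{-1}\sum_{i=0}^nX_i^T\eta_i(\beta)\Big\|=o\big(\lambda_n^{-1/2}(\log\lambda_n)^{1/2+\epsilon}\big).$$

**Proof of Theorem 4.1:** Fix a large integer $\Lambda$. Let $\chi_i$ be the indicator of the event that $\mathcal R_{i-1}^*$ satisfies the bounds in $(R^*)$ on $B_{1/\Lambda}$. It is $\mathcal F_{i-1}$-measurable. The events $\Omega^\Lambda=\{\chi_i=1\text{ for all }i\}$ increase to an event of probability one, so it suffices to argue on $\Omega^\Lambda$.

For $i\ge1$, put $F_i(\beta)=A_i(\beta)^{1/2}\mathcal R_{i-1}^*(\beta)^{-1}A_i(\beta)^{-1/2}$ and

$$\eta_i(\beta)=\chi_iF_i(\beta)\varepsilon_i,\qquad W_i(\beta)=F_i(\beta)\int_0^1A_i(\beta_0+t(\beta-\beta_0))\,dt.$$

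Let also $\eta_0(\beta)=\beta-\beta_0$ and $W_0(\beta)=I$. On $\Omega^\Lambda$,

$$g_n^*(\beta)=\sum_{i=0}^nX_i^T\eta_i(\beta)-\Big(\sum_{i=0}^nX_i^TW_i(\beta)X_i\Big)(\beta-\beta_0), \tag{15}$$

because the two terms with $i=0$ cancel. On this event the functions $W_i$ are uniformly Lipschitz, and the symmetric matrices $W_i(\beta_0)$ have eigenvalues between two positive constants. Hence there are non-random $r\le1/\Lambda$ and $\kappa$ such that $(W_i(\beta))_i\in\mathcal W_\kappa$ for all $\beta\in B_r$.

To check (14), we regard the sums as martingales in a function space, as Lai [13] did for nonlinear regression. Let $\|\cdot\|_*$ be the norm of the Sobolev space $W^{1,2p}(B_r)$, which is isometric to a subspace of an $L^{2p}$ space. We use two standard facts.

- By Morrey's inequality, the supremum norm and the Hölder seminorm of order $1/2$ are both at most $C\|\cdot\|_*$.
- For $2\le s<\infty$, martingale differences $d_i$ with values in an $L^s$ space satisfy $E\|\sum_id_i\|^2\le C_s\sum_iE\|d_i\|^2$ (see [16]).

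For $i\ge1$, the functions $v_i^T\eta_i$ are martingale differences, and $\|v_i^T\eta_i\|_*\le C\|v_i\|\,\|\varepsilon_i\|$. Together with Doob's inequality, this gives

$$E\max_{n\le N}\Big\|\sum_{i=1}^nv_i^T\eta_i\Big\|_*^2\le C\sum_{i=1}^N\|v_i\|^2. \tag{16}$$

Since $\eta_0$ is bounded, (14) follows.

By (15), the zeros of $g_n^*(\beta)$ in $B_r$ are the fixed points of the continuous map

$$\beta\mapsto\beta_0+\Big(\sum_{i=0}^nX_i^TW_i(\beta)X_i\Big)^{-1}\sum_{i=0}^nX_i^T\eta_i(\beta).$$

By Lemma 4.3, this map sends $B_r$ into itself for large $n$, so Brouwer's theorem provides a fixed point. The same lemma gives (12).

To prove (13), apply (16) with $v_i$ equal to each column of $X_iG_n^{-1/2}$. On $\Omega^\Lambda$, this shows that $G_n^{-1/2}g_n^*=O_P(1)$ and

$$G_n^{-1/2}\sum_{i=1}^nX_i^T[\eta_i(\beta_n^*)-\eta_i(\beta_0)]=O_P(1)\,\|\beta_n^*-\beta_0\|^{1/2}=o_P(1).$$

On the same event, $J_n^*\ge cG_n$ for large $n$, and

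$$\Big\|G_n^{-1/2}\Big(\sum_{i=1}^nX_i^TW_i(\beta_n^*)X_i-J_n^*\Big)G_n^{-1/2}\Big\|\le C\|\beta_n^*-\beta_0\|\to0.$$

Substituting these relations in (15) at $\beta=\beta_n^*$ gives (13). $\square$

We now return to the function $g_n$ of Section 3. For $n\in T_k$, let $\hat\beta_n$ be the zero of $g_n(\beta)$ closest to $\tilde\beta_k$, with ties broken lexicographically. If there is no zero, put $\hat\beta_n=\tilde\beta_k$. Let

$$\hat J_n=\sum_{i=1}^nZ_i(\hat\beta_n)^T\mathcal R_{i-1}^{-1}Z_i(\hat\beta_n).$$

Both $\hat\beta_n$ and $\hat J_n$ are statistics.

**Theorem 4.4** *Suppose that $(D)$, $(H)$ and $(M)$ hold.*

*(a) With probability one, $g_n(\hat\beta_n)=0$ for all large $n$, $\hat J_n\sim J_n$, and, for every $\epsilon>0$,*

$$\|\hat\beta_n-\beta_0\|=o\big(\lambda_n^{-1/2}(\log\lambda_n)^{1/2+\epsilon}\big).$$

*(b) The oracle equation $\bar g_n(\beta)=0$ has strongly consistent roots $\bar\beta_n$. Under $(C^*)$, we have $G_n^{1/2}(\hat\beta_n-\bar\beta_n)\to0$ in probability.*

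*(c) Suppose that the $y_i$ are independent, the $\xi_i$ are non-random, and $\nu_k\to0$. Then, without $(C^*)$,*

$$J_n^{1/2}(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,I),\qquad(\hat\beta_n-\beta_0)^T\hat J_n(\hat\beta_n-\beta_0)\xrightarrow{d}\chi^2_p,$$

*and $\mathcal E[q_n]\preceq\hat J_n$ a.s. for every regular sequence $\{q_n\}$.*

For a GEE, $\mathcal E[q_n]^{-1}$ is the usual sandwich covariance matrix. Part (c) therefore gives valid confidence ellipsoids that are asymptotically no wider, in any direction, than those of any GEE in Example 3.2. The randomization combines the sampling weights of label-efficient prediction [3] with the idea, used in [2], of learning a nuisance quantity from a negligible part of the sample.

**Proof:** (a) The matrices $\mathcal R_n$ do not depend on $\beta$ and belong to $\mathcal K(L)$, with $L<\infty$ a.s. Hence $(R^*)$ holds. By Theorem 4.1, some zeros of $g_n(\beta)$ converge to $\beta_0$. Since $\tilde\beta_k\to\beta_0$, the zero closest to $\tilde\beta_k$ does too, and (12) applies to it. The relation $\hat J_n\sim J_n$ follows from $\sup_i\|A_i(\hat\beta_n)^{1/2}-A_i^{1/2}\|\to0$ and $J_n\ge cG_n/L$.

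(b) By $(H)$, Theorem 4.1 applies with $\mathcal R^*_{i-1}=\bar R_i$. We have

$${\rm Cov}(g_n-\bar g_n)=E(M_n-2J_n+\bar J_n).$$

By parts (a) and (c) of Theorem 3.4, both $G_n^{-1/2}(g_n-\bar g_n)$ and $G_n^{-1/2}(J_n-\bar J_n)G_n^{-1/2}$ tend to 0 in probability. It remains to subtract the expansions (13) for the two equations.

(c) Let $\mathcal G=\sigma(\omega_i,\omega_iy_i:\ i\ge1)$. The construction uses $y_i$ only when $\omega_i\ne0$, so all the matrices $\mathcal R_i$ are $\mathcal G$-measurable. By independence, the $\bar R_i$ are non-random. Given $\mathcal G$, the vectors $e_i$ with $\omega_i=0$ are independent and keep their original laws.

Let $g_n'$ and $M_n'$ be the parts of the sums $g_n$ and $M_n$ over the indices with $\omega_i\ne0$. Since $\omega_i$ is independent of $(\mathcal R_{i-1},e_i)$, relation (3) and $\nu_k\to0$ give

$$E\|G_n^{-1/2}g_n'\|^2=E\,{\rm tr}(G_n^{-1}M_n')\le C\,E(L^2)\sum_{i\le n}h_{ni}P(\omega_i\ne0)\to0.$$

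Given $\mathcal G$, the vector $J_n^{-1/2}(g_n-g_n')$ is a sum of independent centered terms. Its conditional covariance is $J_n^{-1/2}(M_n-M_n')J_n^{-1/2}$, which tends to $I$ in probability by Theorem 3.4(a). The conditional moments of order $2+\delta$ of its terms add up to at most

$$CL^6\sum_{i\le n}h_{ni}^{1+\delta/2}\le CL^6\lambda_n^{-\delta/2}\to0.$$

We apply Lyapunov's theorem conditionally, along subsequences on which the covariance converges a.s. This yields $J_n^{-1/2}g_n\xrightarrow{d}N(0,I)$. The two limit laws now follow from (13) and part (a).

Finally, for a regular sequence, the matrices $C_i$ and $\bar R_i$ are now non-random. Thus (10) and (11) hold for almost every outcome when the expectations in $K_n$, $EM_n$ and $E\Gamma_n(\varphi_s)$ are removed. The argument that follows (11) then gives $\mathcal E[q_n]\preceq M_n\sim J_n\sim\hat J_n$ a.s. $\square$

## A Proof of Lemma 3.7

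Write $G=G_{t_k}$, so that $G\ge2^kI$, and put

$$\tilde G=I+\sum_{i=1}^{t_k}\omega_iX_i^TX_i,\qquad s=\sum_{i=1}^{t_k}\omega_iX_i^T\varepsilon_i-\beta_0.$$

For $i\le t_k$, we have $E\omega_i=1$ and $E\omega_i^2\le k+1$. Orthogonality and (3) give

$$E\|G^{-1/2}(\tilde G-G)G^{-1/2}\|_F^2\le(k+1)\sum_ih_{t_k,i}^2\le C(k+1)2^{-k},$$
$$E\|G^{-1/2}s\|^2\le C(k+1).$$

In particular, $\tilde G\ge G/2$ outside an event of probability at most $C(k+1)2^{-k}$.

Let $v=\tilde\beta_k-\beta_0$ and $\theta=\min(1,1/\|v\|)$. Equation (4) says that

$$s=v+\sum_{i=1}^{t_k}\omega_iX_i^T(\mu_i(\tilde\beta_k)-\mu_i).$$

Since $\mu$ is increasing and $\|\theta v\|\le1$, each $x=x_{ij}$ satisfies

$$x^Tv\,[\mu(x^T\beta_0+x^Tv)-\mu(x^T\beta_0)]\ge x^Tv\,[\mu(x^T\beta_0+\theta x^Tv)-\mu(x^T\beta_0)]\ge c\theta(x^Tv)^2.$$

Hence $v^Ts\ge c\theta\,v^T\tilde Gv$. When $\tilde G\ge G/2$, it follows that

$$\min(\|v\|,1)=\theta\|v\|\le C2^{-k/2}\|G^{-1/2}s\|.$$

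Chebyshev's inequality gives the stated bound, and the Borel–Cantelli lemma gives the convergence. $\square$

## B Proof of Lemma 3.8

In any real Hilbert space,

$$\|v+v'\|^\gamma\le\|v\|^\gamma+\gamma\|v\|^{\gamma-2}\langle v,v'\rangle+6\|v'\|^\gamma,$$

where the middle term is 0 if $v=0$. For $\|v\|\ge\|v'\|$, this follows from the concavity of $t\mapsto t^{\gamma/2}$. Otherwise, the left side is at most $4\|v'\|^\gamma$ and the middle term is at least $-2\|v'\|^\gamma$.

Let $\alpha_n=u_n^TN_n^{-1}u_n$. Then $\|\phi_n\otimes Q_n\|_n^2\le\alpha_nh_{nn}\|Q_n\|_F^2$. By the preceding inequality, (5) and the hypothesis,

$$E(\|U_n\|_n^\gamma\mid\mathcal F_{n-1})\le\|U_{n-1}\|_{n-1}^\gamma+6(\alpha_nh_{nn})^{\gamma/2}E(\|Q_n\|_F^\gamma\mid\mathcal F_{n-1}).$$

Stopping when $\|U_n\|_n$ first exceeds $x$, we obtain

$$x^\gamma P\Big(\max_{n\in T_k}\|U_n\|_n>x\Big)\le6b\Big(\sum_{n\ge1}\alpha_n^\gamma\Big)^{1/2}\Big(\sum_{n>t_k}h_{nn}^\gamma\Big)^{1/2}. \tag{17}$$

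By Jensen's inequality, $(v^TG^{-1}v)^\gamma\le\|v\|^{2\gamma-2}\,v^TG^{-\gamma}v$ for positive definite $G$. Also, the function $G\mapsto{\rm tr}\,G^{1-\gamma}$ is convex, with gradient $(1-\gamma)G^{-\gamma}$. Since the covariates are bounded,

$$h_{nn}^\gamma\le C\,{\rm tr}[G_n^{-\gamma}(G_n-G_{n-1})]\le C\big({\rm tr}\,G_{n-1}^{1-\gamma}-{\rm tr}\,G_n^{1-\gamma}\big).$$

Therefore $\sum_{n>t_k}h_{nn}^\gamma\le C2^{-k\delta/2}$. The same argument with $N_n$ in place of $G_n$ gives $\sum_n\alpha_n^\gamma\le C$. The lemma follows from (17). $\square$

## C Proof of Lemma 4.3

As in [14], we orthogonalize the columns of the design recursively and argue by induction on the column. Uniformity over the weights comes from a Bessel inequality for the absolute values of the orthogonalized columns.

Consider the Hilbert space of square-summable sequences $v=(v_0,v_1,\ldots)$, with $v_0\in\mathbb R^p$ and $v_i\in\mathbb R^m$ for $i\ge1$. Let $|v|$ be the scalar sequence $(\|v_i\|)_i$. Inequalities and maxima for scalar sequences are taken term by term. Let $\tau_nv$ be the truncation of $v$ after index $n$, and put

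$$\mathbb X_nh=(X_0h,\ldots,X_nh,0,\ldots).$$

For $a\le p$, let $P_n^a$ be the orthogonal projection onto the span of the first $a-1$ columns of $\mathbb X_n$. Let $\psi_n^a$ be the image of column $a$ under $I-P_n^a$, and put

$$d_n^a=\|\psi_n^a\|^2,\qquad z_n^a=\psi_n^a/(d_n^a)^{1/2}.$$

The vectors $z_n^1,\ldots,z_n^p$ form an orthonormal basis of the range of $\mathbb X_n$. Since $\psi_n^a=\mathbb X_nh$ for some $h$ with $h_a=1$, we have $d_n^a\ge\lambda_n\ge1$. Hence the sets

$$I_{ak}=\{n\ge0:\ 2^k\le d_n^a<2^{k+1}\},\qquad k\ge0,$$

are finite. With the convention that an empty maximum is 0, define

$$U_{ak}=\max_{n\in I_{ak}}|z_n^a|,\qquad\zeta_{ak}=\max_{n\in I_{ak}}\sup_{\beta\in B_r}|\langle z_n^a,\eta(\beta)\rangle|.$$

*Step 1: a recursion.* Fix $a$, and write $\psi_{n-1}^a=\mathbb X_{n-1}h$. Then $\mathbb X_nh=\psi_{n-1}^a+\rho_n$, where $\rho_n$ is supported at index $n$. The vector $\psi_{n-1}^a$ is orthogonal to $\rho_n$ and to the first $a-1$ columns of $\mathbb X_n$. Thus

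$$\psi_n^a=\psi_{n-1}^a+(I-P_n^a)\rho_n,\qquad d_n^a=d_{n-1}^a+\|(I-P_n^a)\rho_n\|^2.$$

Let $K=\sup_i\|X_i\|$. Every $v$ in the range of $\mathbb X_n$ has $\|v_n\|\le K\|v_0\|$, and so $\|v_n\|^2\le K^2(1+K^2)^{-1}\|v\|^2$. It follows that $\|(I-P_n^a)\rho_n\|^2\ge\|\rho_n\|^2/(1+K^2)$. With $\rho_0=\psi_0^a$, we obtain

$$\psi_n^a=\sum_{i=0}^n(I-P_i^a)\rho_i,\qquad\sum_{i=0}^n\|\rho_i\|^2\le Cd_n^a. \tag{18}$$

*Step 2: the Bessel inequality.* We prove by induction on $a$ that

$$\sum_k\langle U_{ak},x\rangle^2\le C\|x\|^2\qquad\text{for all }x\in\ell^2. \tag{19}$$

Put $\Pi x=\sum_{b<a}\sum_k\langle U_{bk},x\rangle U_{bk}$, which is 0 for $a=1$. By the induction hypothesis, $\Pi$ is bounded. It is self-adjoint, preserves positivity, and satisfies $|P_i^av|\le\Pi|v|$ for all $i$ and $v$. By (18),

$$U_{ak}\le(I+\Pi)\sigma_k,\qquad\text{where }\ \sigma_k=2^{-k/2}\sum_{i:\ d_i^a<2^{k+1}}|\rho_i|.$$

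The $\rho_i$ have disjoint supports, so (18) also gives $0\le\langle\sigma_k,\sigma_l\rangle\le C2^{-|k-l|/2}$. By Schur's test, the Gram matrix of $(\sigma_k)$ is bounded on $\ell^2$. Hence

$$\sum_k\langle U_{ak},x\rangle^2\le\sum_k\langle\sigma_k,(I+\Pi)|x|\rangle^2\le C\|x\|^2.$$

*Step 3: a moment bound.* We prove by induction on $a$ that $\sup_kE\zeta_{ak}^2<\infty$. Let $N=\max I_{ak}$. For $n\le N$,

$$\psi_n^a=(I-P_n^a)\tau_n\psi_N^a=\tau_n\psi_N^a-\sum_{b<a}\langle\psi_N^a,z_n^b\rangle z_n^b.$$

Therefore

$$2^k\zeta_{ak}^2\le p\max_{n\le N}\sup_\beta|\langle\tau_n\psi_N^a,\eta(\beta)\rangle|^2+p\sum_{b<a}\sum_l\langle|\psi_N^a|,U_{bl}\rangle^2\zeta_{bl}^2.$$

By (14), (19) and the induction hypothesis, the right side has expectation at most $Cd_N^a\le C2^{k+1}$.

*Step 4: the weights.* Let $\mathbb G$ be the Gram matrix of all the vectors $U_\alpha$, indexed by the pairs $\alpha=(a,k)$. Its entries are non-negative, and it is bounded on $\ell^2$ by (19). The same is true of $\mathbb Q=I+\mathbb G+\cdots+\mathbb G^{p-1}$. By Step 3, the variables

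$$\Upsilon_k=\sum_\alpha\mathbb Q_{(p,k),\alpha}^2\,\zeta_\alpha^2$$

have bounded expectations. Hence $\sum_{k\ge1}k^{-1-2\epsilon}\Upsilon_k<\infty$ a.s., and so $\Upsilon_k=o(k^{1+2\epsilon})$ a.s.

Fix $n$, $\beta\in B_r$ and $W\in\mathcal W_\kappa$, and regard $W$ as a block-diagonal operator. Let $h$ be the vector whose norm appears in the lemma. Write $\mathbb X_nh=\sum_b\vartheta_bz_n^b$, so that $\vartheta_p=h_p(d_n^p)^{1/2}$. The equation defining $h$ is equivalent to

$$\sum_b\mathsf M_{ab}\vartheta_b=\langle z_n^a,\eta(\beta)\rangle\quad(a\le p),\qquad\text{where }\ \mathsf M_{ab}=\langle z_n^a,Wz_n^b\rangle.$$

We have $\|\mathsf M\|\le\kappa$ and $\|\mathsf M^{-1}\|\le\kappa$. By the Cayley–Hamilton theorem, $\mathsf M^{-1}$ is a linear combination of $I,\mathsf M,\ldots,\mathsf M^{p-1}$, with coefficients bounded in terms of $\kappa$ and $p$.

Let $\alpha_a$ be the pair $(a,k)$ for which $n\in I_{ak}$. Then $|\mathsf M_{ab}|\le\kappa\,\mathbb G_{\alpha_a\alpha_b}$. The pairs $\alpha_1,\ldots,\alpha_p$ are distinct and $\mathbb G$ has non-negative entries, so $|(\mathsf M^{-1})_{ab}|\le C\,\mathbb Q_{\alpha_a\alpha_b}$. For $n\in I_{pk}$, we conclude that

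$$d_n^p\,h_p^2=\vartheta_p^2\le C\sum_{b\le p}\mathbb Q_{\alpha_p\alpha_b}^2\zeta_{\alpha_b}^2\le C\,\Upsilon_k.$$

The right side depends on neither $W$ nor $\beta$. Thus $h_p^2=o((\log d_n^p)^{1+2\epsilon}/d_n^p)$ a.s., uniformly in both. Since $d_n^p\ge\lambda_n\to\infty$ and $t\mapsto(\log t)^{1+2\epsilon}/t$ is eventually decreasing, this gives the required bound for the last coordinate of $h$. Permuting the columns of the design gives it for the others. $\square$
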